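# THE EXACT POSTERIOR REGRET OF CAUSAL POLICY LEARNING VIA BAYESIAN BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treatment rule optimized under a Bayesian-bootstrap draw is known to have regret at most of order $\sqrt{v/n}$ plus a nuisance bias, where $v$ is the VC dimension of the policy class. We replace this worst-case bound by a two-sided, finite-sample law. For every VC class and every population, the regret is distributed as that of an explicit Gaussian maximizer with $n/2$ observations. This holds up to a small relative change in $n$, nuisance terms, and a remainder of order $v\log^2(n/v)/n$ for bounded scores. No margin, uniqueness or smoothness condition is needed, and the remainder is optimal up to one logarithm. We deduce a necessary and sufficient condition for posterior contraction, and show that posterior sampling costs half the sample relative to empirical welfare maximization. The proof rests on a new Gaussian comparison for expected maxima, which has nearly root-$n$ accuracy under an arbitrary covariance.

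## 1 INTRODUCTION

Causal policy learning uses a sample to choose a rule that maps covariates to treatments. The rule is judged by its regret, the welfare it loses relative to the best rule in a given class (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Bayesian versions draw a population from the Bayesian bootstrap (Rubin, 1981) and optimize the rule for that draw. Ye (2026) proved that posterior regret contracts at rate $\sqrt{v/n}$ when the propensity is known. Theorem 1 of the CUBO paper (Anonymous, 2026), the result we improve, adds a cross-fitted nuisance posterior. Its rate is $M\sqrt{v/n}+r_n$, where $M$ bounds the scores and $r_n$ their bias.

Sharper guarantees exist for empirical welfare maximization (EWM), and they fall into three groups. Localization gives faster upper bounds, whose sharpness is established in the worst case over a model (Massart & Nédélec, 2006; Koltchinskii, 2006). Pointwise arguments give regret $o_{\mathbb P}(n^{-1/2})$ (Luedtke & Chambaz, 2020). Argmax limit theorems give exact constants for a fixed problem with a unique, regular optimum (Kim & Pollard, 1990). None of these determines the regret for a general class and population.

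Determining it raises three difficulties. First, regret is a discontinuous function of estimated welfare, and the optimum can be flat or non-unique. Second, regret can be nearly as small as $1/n$, while the general Gaussian coupling of Chernozhukov et al. (2016) has error about $n^{-2/3}$ on the welfare scale. Third, the high-dimensional central limit theorems we know of with enough accuracy need a nondegenerate covariance. Welfare estimates of neighboring policies, however, are almost perfectly correlated.

We address the first difficulty by reading regret off the optimal value of a perturbed problem. We address the other two through the log-concavity of Gaussian choice probabilities. Our contributions are as follows:

- We bound the distribution of posterior regret from above and below by one Gaussian benchmark (Theorem 1). The result contains the CUBO theorem and, to our knowledge, is new for EWM too.
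- We compare expected maxima of random sums with their Gaussian analogues, with no condition on the covariance (Theorem 2).
- We derive the exact contraction rate, a half-sample law, and a sharp summability condition that strengthens the known $o(n^{-1/2})$ guarantee.

Section 2 sets up the problem and Section 3 introduces the benchmark. Sections 4 and 5 give the theorems and their consequences, and Section 6 states their limits. The appendices contain related work, a result for the CUBO decision, and all proofs.

## 2 CAUSAL AND BAYESIAN POLICY FRAMEWORK

### 2.1 Causal policy learning

The data $\mathcal D_n$ are $n$ independent copies $O_i=(X_i,A_i,Y_i)$ of covariates, binary treatment and outcome, with law $\mathcal P_0$. The potential outcomes $Y(0),Y(1)$ are integrable. For a class $\Pi$ of policies $\pi:\mathcal X\to[0,1]$, define

$$W(\pi)=\mathbb E_0[\pi(X)\{Y(1)-Y(0)\}],\qquad \mathrm{Reg}(\pi)=\sup_{\Pi}W-W(\pi).$$

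Welfare is estimated by averaging $\pi(X)\Gamma_\theta(O)$, where $\Gamma_\theta$ is a score with nuisance parameter $\theta$. Examples are inverse-propensity, doubly robust and plug-in scores. We write $\|\cdot\|_2$ for the $L_2(\mathcal P_0)$ norm.

### 2.2 The welfare posterior

We use the construction of Anonymous (2026). Split the sample into fixed folds $I_1,\dots,I_K$ of sizes $n_k$. Given the data, draw $\theta=(\theta_1,\dots,\theta_K)$ so that the marginal law $q_{-k}$ of $\theta_k$ depends only on observations outside $I_k$. Independently, draw iid $\omega_i\sim\mathrm{Exp}(1)$ and set $B_i=\omega_i/\sum_j\omega_j$. Let $\widehat\pi_n$ be any measurable maximizer over $\Pi$ of

$$\widehat W(\pi)=\sum_{k=1}^K\sum_{i\in I_k}B_i\,\pi(X_i)\Gamma_{\theta_k}(O_i). \tag{1}$$

Taking $\omega_i\equiv1$ instead gives EWM. Define the *effective sample size* $m_n=n/\mathbb E\omega_1^2$, which is $n/2$ for a posterior draw and $n$ for EWM.

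**Assumption 1** (Regularity). *The class $\Pi$ is nonempty and pointwise measurable. Its subgraphs have VC dimension at most $v$, where $v\ge1$. For each fold, $\mathbb E\|\Gamma_{\theta_k}\|_2<\infty$.*

Causal identification enters only through the bias

$$b_n=\sum_k\frac{n_k}n\int\sup_{\pi\in\Pi}\big|\mathbb E_0[\pi\Gamma_{\theta_k}]-W(\pi)\big|\,q_{-k}(d\theta_k).$$

The symbols $\mathbb P,\mathbb E$ integrate over both data and draws. The posterior *contracts at rate* $u_n$ if $\mathbb P\{\mathrm{Reg}(\widehat\pi_n)>C_nu_n\mid\mathcal D_n\}\to0$ in probability for every $C_n\to\infty$. Conditional probabilities are bounded, so this is equivalent to $\mathrm{Reg}(\widehat\pi_n)=O_{\mathbb P}(u_n)$.

## 3 METHOD

### 3.1 A Gaussian benchmark

Fix a deterministic *reference score* $\Gamma$ with $|\Gamma|\le M$. Any choice is allowed, and the natural one is the limit of the fitted scores. Let $\mathbb G$ be the centered Gaussian process with

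$$\mathrm{Cov}\{\mathbb G(\pi),\mathbb G(\pi')\}=\mathrm{Cov}_0\{\pi(X)\Gamma(O),\pi'(X)\Gamma(O)\}.$$

By Assumption 1, the $L_2$ closure $\overline\Pi$ is compact, $W$ is continuous on it, and $\mathbb G$ has a version with continuous paths. For real $m>0$, define the *Gaussian regret*

$$\rho(m)=\max\Big\{\mathrm{Reg}(\pi):\pi\in\arg\max_{\overline\Pi}\big(W+m^{-1/2}\mathbb G\big)\Big\}. \tag{2}$$

The random function $\rho$ is nonincreasing (Lemma 4). Its law depends only on the welfare and the score covariance.

### 3.2 From optimal values to regret

Add a small multiple of $\mathrm{Reg}(\pi)$ to an objective. To first order, the optimal value rises by that multiple of the maximizer's regret. It therefore suffices to compare expected optimal values, uniformly over the deterministic part of the objective. The comparison error must be smaller than the regret itself, which is why we need accuracy close to $1/n$.

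## 4 THEORY

Throughout, $C$ and $c$ denote positive universal constants. Put

$$d_n=\sum_k\sqrt{\frac{n_k}n}\,\mathbb E\|\Gamma_{\theta_k}-\Gamma\|_2,\qquad \Delta_n=\frac{Mv\log^2(e+n/v)}n+d_n\sqrt{\frac vn}.$$

**Theorem 1** (Two-sided posterior regret law). *Let Assumption 1 hold. For every $n\ge1$, $\eta\in(0,1)$, $u\in(0,\infty]$, and nondecreasing 1-Lipschitz function $\psi:[0,\infty)\to[0,u]$,*

$$\mathbb E\psi\big(\rho((1+\eta)^2m_n)\big)-\varepsilon\ \le\ \mathbb E\psi\big(\mathrm{Reg}(\widehat\pi_n)\big)\ \le\ \mathbb E\psi\big(\rho((1-\eta)^2m_n)\big)+\varepsilon, \tag{3}$$

*where $\varepsilon=C\Delta_n/\eta+\mathbb E\min\{u,2b_n/\eta\}$. This holds both for the posterior draw and for EWM.*

The choice $\psi(r)=r$ gives expected regret, and ramp functions give tail probabilities. The constant is universal, so the class and the population may change with $n$.

We say the score is *known* if $\Gamma_\theta\equiv\Gamma$ and $\mathbb E_0[\pi\Gamma]=W(\pi)$, as in a randomized trial with bounded outcomes. Then $b_n=d_n=0$, and the only error is $CMv\log^2(e+n/v)/(\eta n)$. For fixed $\eta$ and $v/n\to0$, this is negligible next to $M(v/n)^\gamma$ for every $\gamma<1$.

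The crudest reference score, $\Gamma=0$, gives $\rho\equiv0$ and contraction at rate $d_n\sqrt{v/n}+r_n$ whenever $b_n=O_{\mathbb P}(r_n)$; see (10). This is Theorem 1 of Anonymous (2026), with the sup norm of the scores replaced by their $L_2$ norm.

The main ingredient is the following inequality.

**Theorem 2** (Gaussian comparison of expected maxima). *Let $\xi_1,\dots,\xi_n$ be iid mean-zero vectors in $[-1,1]^p$, $p\ge2$, with an arbitrary covariance $\Sigma$, and let $G\sim N(0,\Sigma)$. Let $\omega_i$ be iid, independent of the $\xi_i$, and either $\mathrm{Exp}(1)$ or equal to 1. Put $\kappa=\mathbb E\omega_1^2$. For every $h\in\mathbb R^p$,*

$$\Big|\mathbb E\max_j\Big(h_j+\sum_{i=1}^n\omega_i\xi_{ij}\Big)-\mathbb E\max_j\big(h_j+\sqrt{\kappa n}\,G_j\big)\Big|\le C\log p\,\log\Big(e+\frac n{\log p}\Big).$$

After the usual normalization by $\sqrt n$, the error is $O(\log p\log n/\sqrt n)$, with no lower bound on any variance or eigenvalue. Both theorems are proved in Appendix C.

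## 5 CONSEQUENCES AND SHARPNESS

Assumption 1 is in force throughout this section.

### 5.1 The contraction rate and the cost of sampling

**Corollary 1** (Exact contraction rate). *Fix $\mathcal P_0,\Pi,\Gamma$, and let $\widehat\pi_n$ be the posterior draw.*

1. *Let $u_n>0$ be nonincreasing, with $u_n=O(u_{2n})$ and $\Delta_n+b_n=O_{\mathbb P}(u_n)$. The posterior contracts at rate $u_n$ if and only if $\rho(n)=O_{\mathbb P}(u_n)$.*
2. *If $m^\gamma\rho(m)\to T$ in law and $\Delta_n+b_n=o_{\mathbb P}(n^{-\gamma})$, then $n^\gamma\mathrm{Reg}(\widehat\pi_n)\to2^\gamma T$ in law.*

**Corollary 2** (Half-sample law). *Suppose the score is known. Let each of $\widehat\pi,\widehat\pi'$ be a posterior draw or an EWM rule, with effective sample sizes $m$ and $m'\ge(1+\epsilon)m$, where $0<\epsilon\le1$. Then*

$$\mathbb E\,\mathrm{Reg}(\widehat\pi')\le\mathbb E\,\mathrm{Reg}(\widehat\pi)+\frac{CMv\log^2(e+m/v)}{\epsilon m}.$$

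Applied in both directions, this says that a posterior draw from $n$ observations performs like EWM on $n/2$. If EWM has expected regret asymptotic to $an^{-\gamma}$ with $a>0$ and $\gamma<1$, the posterior has $2^\gamma an^{-\gamma}$. Applied to one procedure, it says that doubling the sample raises expected regret by at most the remainder.

### 5.2 How slow the regret can be

**Corollary 3** (Summability). *If the score is known, then for the posterior draw and for EWM,*

$$\sum_{n\ge1}\frac{\mathbb E\,\mathrm{Reg}(\widehat\pi_n)}{\sqrt n}\le CM\sqrt v.$$

*Conversely, let $a_n>0$ be nonincreasing with $\sum_na_n/\sqrt n<\infty$. There is a randomized trial with $v=M=1$ whose posterior draw has $\liminf_n\mathbb E\,\mathrm{Reg}(\widehat\pi_n)/a_n>0$.*

The minimax bound would make this series diverge, and a rate $o(n^{-1/2})$ does not make it converge. For example, no fixed problem keeps expected regret above $1/(\sqrt n\log n)$ for all large $n$, while some problem keeps it above a multiple of $1/(\sqrt n\log^2n)$.

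### 5.3 The remainder

**Proposition 1** (Near-optimality of the remainder). *For all integers $v\ge1$ and $n\ge Cv$, there is a randomized trial with a known score, $M=1$, and a class of dimension $v$, in which a posterior maximizer has zero regret and $\mathbb E\rho(2n)\ge cv\log(n/v)/n$.*

Hence the squared logarithm in $\Delta_n$ cannot be replaced by anything of smaller order than a single logarithm.

## 6 DISCUSSION

Theorem 1 reduces the regret of Bayesian-bootstrap policy learning to a Gaussian problem, almost down to the scale $v/n$. It has three limits. One logarithm separates the remainder from Proposition 1. The nuisance terms are additive upper bounds, so the law is exact only when they are smaller than the regret. Finally, (3) concerns the joint law of data and draw. This settles contraction, but does not describe how the posterior varies between datasets.

## A RELATED WORK

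**Bayesian policy learning.** The posterior-regret criterion is due to Ye (2026), who also allows a nonzero Dirichlet base measure. The product posterior and the bias $b_n$ come from Anonymous (2026). That a posterior draw doubles the asymptotic variance of a regular functional is classical (Lo, 1987). Corollary 2 gives a finite-sample counterpart for regret without regularity.

**Pointwise regret.** Whitehouse et al. (2026) obtain faster-than-minimax pointwise rates, like those of Luedtke & Chambaz (2020), under adaptive data collection. Hanneke & Moran (2026) identify $o(n^{-1/2})$ as an optimal universal rate in agnostic classification. Their lower bounds concern infinitely many $n$ and are compatible with Corollary 3. Loog et al. (2019) show that empirical risk minimization need not improve with more data. Corollary 2 limits the size of that effect.

**Gaussian approximation.** The closest result to Theorem 2 and Lemma 3 is the coupling of Chernozhukov et al. (2016). It also allows a drift and an arbitrary covariance, with normalized error $n^{-1/6}$ up to logarithms. Chernozhukov et al. (2022) reach $n^{-1/4}$ in Kolmogorov distance when variances are bounded below. Rates near $n^{-1/2}$ are known under nondegeneracy conditions on the covariance (Lopes, 2022; Chernozhukov et al., 2023; Fang et al., 2023). These papers approximate the distribution of the maximum, whereas we need only its mean.

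**Borrowed techniques.** Soft-max interpolation follows Chatterjee (2005). Using the Gaussian part of an interpolation as a smoother is classical and is central to Lopes (2022). Log-concavity of choice probabilities was exploited in economics by Caplin & Nalebuff (1991). Studying an optimizer by perturbing its objective is standard in universality proofs, for example Montanari & Saeed (2022). The step we believe to be new is Lemma 1, which bounds the Taylor remainder by a Fisher information.

## B ADDITIONAL THEORETICAL RESULTS

The CUBO decision $\widetilde\pi_n$ maximizes

$$(1-\lambda)\,\mathbb E[\widehat W(\pi)\mid\mathcal D_n]+\lambda\,\mathrm{CVaR}_\alpha\{\widehat W(\pi)\mid\mathcal D_n\},$$

where $\lambda\in[0,1]$, $\alpha\in(0,1)$, and $\mathrm{CVaR}_\alpha(U)=\sup_t\{t-\alpha^{-1}\mathbb E(t-U)_+\}$. Put $a=1-\lambda+\lambda/\alpha$ and $\sigma^2(\pi)=\mathrm{Var}_0(\pi\Gamma)$. Let $-c_\alpha$ be the CVaR of a standard normal variable, so that $c_\alpha\le\min\{1/\alpha,\sqrt{2\log(1/\alpha)}\}$.

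**Corollary 4** (Regret law of the CUBO decision). *Under Assumption 1, define $\rho$ by (2) with $\mathbb G-\lambda c_\alpha\sigma$ in place of $\mathbb G$. Then (3) holds for $\widetilde\pi_n$, with $m_n=n$ and $\varepsilon=Ca(\Delta_n+\mathbb Eb_n)/\eta$. In particular, for any $\pi^*\in\overline\Pi$ of zero regret,*

$$\mathbb E\,\mathrm{Reg}(\widetilde\pi_n)\le\frac2{\sqrt n}\big\{\mathbb E\sup\mathbb G+\lambda c_\alpha\sigma(\pi^*)\big\}+Ca(\Delta_n+\mathbb Eb_n).$$

In Corollary 1 of Anonymous (2026), the factor $a$ multiplies the leading term $M\sqrt{v/n}$. Here it multiplies only the remainder and the nuisance terms.

## C PROOFS

### C.1 Gaussian comparison of maxima

Set $\beta=1/12$ and $F(y)=\beta^{-1}\log\sum_je^{\beta y_j}$, so that

$$0\le F(y)-\max_jy_j\le12\log p. \tag{4}$$

Let $s_j(y)=\partial_jF(y)=e^{\beta y_j}/\sum_ke^{\beta y_k}$. Write $G=\Sigma^{1/2}g$ with $g\sim N(0,I_p)$. For $t\ge0$, define

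$$V_t(y)=\mathbb EF(y+\sqrt t\,G),\qquad \mu_j(y)=\partial_jV_t(y)=\mathbb Es_j(y+\sqrt t\,G),$$

$$I_t(y;x)=\sum_j\frac{\langle\nabla\mu_j(y),x\rangle^2}{\mu_j(y)}.$$

The $\mu_j$ are smooth and positive, and they sum to one. The quantity $I_t$ is their Fisher information in direction $x$.

**Lemma 1** (Remainder and information). *If $\|x\|_\infty\le w$, then $I_t(y;x)\le w^2/36$ and*

$$\Big|V_t(y+x)-V_t(y)-\langle\nabla V_t(y),x\rangle-\tfrac12x^\top\nabla^2V_t(y)x\Big|\le\tfrac13we^{w/2}I_t(y;x).$$

*Proof.* Evaluate all functions along the line $r\mapsto y+rx$, with primes denoting derivatives in $r$. Put $z_j=(\log\mu_j)'$ and $I=\sum_j\mu_jz_j^2$. Since $|\langle\nabla s_j,x\rangle|=\beta s_j|x_j-\sum_ks_kx_k|\le2\beta ws_j$, we have $|z_j|\le w/6$. This proves the first claim.

The function $\log s_j=\beta(y_j-F)$ is concave. Hence $s_j(y+\sqrt t\,\Sigma^{1/2}g)e^{-|g|^2/2}$ is jointly log-concave in $(y,g)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $z_j'\le0$.

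Now $\mu_j''=\mu_j(z_j^2+z_j')$ and $\sum_j\mu_j''=0$. Therefore

$$\sum_j\mu_j|z_j'|=I,\qquad \sum_j|\mu_j''|\le2I.$$

It follows that

$$|V_t'''|=\Big|\sum_jx_j\mu_j''\Big|\le2wI,\qquad |I'|=\Big|\sum_j\mu_j(z_j^3+2z_jz_j')\Big|\le\frac w6\cdot3I.$$

Grönwall's inequality gives $I(r)\le e^{w/2}I(0)$ on $[0,1]$. Taylor's theorem completes the proof. □

**Lemma 2** (Average information). *For every $y$ and $t>0$, $\mathbb EI_t(y;\xi_1)\le2\log p/t$.*

*Proof.* Let $\nu_j$ be the mean of $g$ when its law is reweighted by $s_j(y+\sqrt t\,G)/\mu_j(y)$. This probability density is at most $1/\mu_j$. By Jensen's inequality under the reweighted law,

$$e^{|\nu_j|^2}\le\mu_j^{-1}\mathbb Ee^{\langle\nu_j,g\rangle}=\mu_j^{-1}e^{|\nu_j|^2/2}.$$

Thus $|\nu_j|^2\le2\log(1/\mu_j)$. Gaussian integration by parts gives $\mu_j\nu_j=\sqrt t\,\Sigma^{1/2}\nabla\mu_j$. Since $\mathbb E\xi_1\xi_1^\top=\Sigma$,

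$$\mathbb EI_t(y;\xi_1)=\sum_j\frac{|\Sigma^{1/2}\nabla\mu_j|^2}{\mu_j}=\frac1t\sum_j\mu_j|\nu_j|^2\le\frac2t\sum_j\mu_j\log\frac1{\mu_j}\le\frac{2\log p}t.\qquad\square$$

*Proof of Theorem 2.* Extend $(\omega_i,\xi_i)$ to an infinite iid sequence and put $S_k=\sum_{i\le k}\omega_i\xi_i$. Let $N_s$ be an independent unit-rate Poisson process. For $0\le s\le n$, set

$$Q_s=h+S_{N_s},\qquad t=\kappa(n-s),\qquad\varphi(s)=\mathbb EV_t(Q_s).$$

The first three spatial derivatives of $V_t$ are bounded uniformly in $t$, and $\partial_tV_t=\frac12\mathrm{tr}(\Sigma\nabla^2V_t)$. Let $(\omega,\xi)$ be an independent copy of $(\omega_1,\xi_1)$. The generator of the compound Poisson process gives

$$\varphi'(s)=\mathbb E\Big[V_t(Q_s+\omega\xi)-V_t(Q_s)-\frac\kappa2\mathrm{tr}\{\Sigma\nabla^2V_t(Q_s)\}\Big].$$

The vector $\omega\xi$ is independent of $Q_s$, with mean zero and covariance $\kappa\Sigma$. So $\varphi'(s)$ is the expected Taylor remainder of Lemma 1 with $x=\omega\xi$ and $w=\omega$. We have $I_t(y;\omega\xi)=\omega^2I_t(y;\xi)$ and $\mathbb E\omega^3e^{\omega/2}\le96$. Lemmas 1 and 2 therefore give

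$$|\varphi'(s)|\le32\,\mathbb EI_t(Q_s;\xi)\le32\min\Big\{1,\frac{2\log p}{n-s}\Big\}.$$

Let $H(k)=\mathbb E\max_j(h_j+S_{kj})$. Integrating over $s$ and using (4),

$$\Big|\mathbb EH(N_n)-\mathbb E\max_j(h_j+\sqrt{\kappa n}\,G_j)\Big|\le C\log p\,\log(e+n/\log p).$$

It remains to replace $N_n$ by $n$. Jensen's inequality shows that $H$ is nondecreasing. Let $J$ be the first maximizing coordinate of $h+S_k$, which is a symmetric function of the $k$ summands. By exchangeability,

$$H(k)-H(k-1)\le\mathbb E[\omega_k\xi_{kJ}]=\frac{\mathbb ES_{kJ}}k\le\frac{\mathbb E\max_jS_{kj}}k\le2\sqrt{\frac{\log p}k}.$$

The last step uses Hoeffding's lemma given the weights, which bounds the expected maximum by $(2\log p\sum_{i\le k}\omega_i^2)^{1/2}$. Summing increments gives $|H(k)-H(n)|\le4\sqrt{\log p}\,|\sqrt k-\sqrt n|$. Finally, $\mathbb E|\sqrt{N_n}-\sqrt n|\le\mathbb E|N_n-n|/\sqrt n\le1$. □

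### C.2 Extension to policy classes

Write $\ell=\log(e+n/v)$, and let $\mathcal P_n$ be the empirical measure. Suprema below may be taken over a countable pointwise dense subclass of $\Pi$. We use three standard facts. The first two are the VC covering bound and Dudley's inequality (van der Vaart & Wellner, 2023, Sections 2.2 and 2.6). The third is Corollary 5.1 of Chernozhukov et al. (2014).

- **(F1)** For $0<\epsilon\le1$, $\sup_Q\log N(\epsilon,\Pi,L_2(Q))\le Cv\log(e/\epsilon)$.
- **(F2)** For Rademacher signs $\epsilon_i$ and fixed $c_i,x_i$, $\mathbb E\sup_\pi|\sum_i\epsilon_ic_i\pi(x_i)|\le C(v\sum_ic_i^2)^{1/2}$. Also $\mathbb E\sup|\mathbb G|\le CM\sqrt v$. For $\delta\le1$, $\mathbb E\sup_{\|\pi-\pi'\|_2\le\delta}|\mathbb G(\pi)-\mathbb G(\pi')|\le CM\delta\sqrt{v\log(e/\delta)}$.
- **(F3)** Suppose $n\ge v$, and a class of functions with $|f|\le1$ and $\|f\|_2\le\sqrt{v/n}$ satisfies an entropy bound of the form (F1). Then $\mathbb E\sup_f|(\mathcal P_n-\mathcal P_0)f|\le Cv\ell/n$.

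Put $\bar\omega=n^{-1}\sum_i\omega_i$. It has mean one, satisfies $\mathbb E|\bar\omega-1|\le n^{-1/2}$, and is independent of $(B,\mathcal D_n,\theta)$. For a fixed $D\in L_2(\mathcal P_0)$ and an index set $I$,

$$\mathbb E\sup_\pi\Big|\sum_{i\in I}B_i\{\pi(X_i)D(O_i)-\mathbb E_0[\pi D]\}\Big|\le\frac{C\sqrt{v|I|}}n\|D\|_2. \tag{5}$$

Indeed, multiplying by $\bar\omega$ leaves the expectation unchanged and replaces $B_i$ by $\omega_i/n$. Symmetrize given the weights, apply (F2) with $c_i=\omega_iD(O_i)$, and use Jensen's inequality.

Define $f_\pi=\pi\Gamma-\mathbb E_0[\pi\Gamma]$ and $Z(\pi)=\sum_iB_if_\pi(O_i)$.

**Lemma 3** (Comparison of optimal values). *For every continuous $h:\overline\Pi\to\mathbb R$,*

$$\Big|\mathbb E\sup_\Pi(h+Z)-\mathbb E\sup_{\overline\Pi}(h+m_n^{-1/2}\mathbb G)\Big|\le CMv\ell^2/n.$$

*Proof.* By scaling, take $M=1$. By (5) and (F2), both $\mathbb E\sup|Z|$ and $m_n^{-1/2}\mathbb E\sup|\mathbb G|$ are at most $C\sqrt{v/n}$. This settles the case $n\le v$, so assume $n>v$. Replacing $Z$ by $Z'=\bar\omega Z=n^{-1}\sum_i\omega_if_\pi(O_i)$ costs at most $\mathbb E|\bar\omega-1|\,\mathbb E\sup|Z|\le C\sqrt v/n$.

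Let $\delta=\sqrt{v/n}$. By (F1), partition $\Pi$ into $p$ cells, each within $L_2$ distance $\delta$ of a center $\pi_j$, with $\log p\le Cv\ell$. Write $\mathrm{osc}(U)$ for the supremum of $|U(\pi)-U(\pi')|$ over pairs at distance at most $\delta$. By (F2), $m_n^{-1/2}\mathbb E\,\mathrm{osc}(\mathbb G)\le Cv\ell/n$.

For $Z'$, split $\omega_i=\min(\omega_i,\ell)+(\omega_i-\ell)_+$. The second part contributes at most $Ce^{-\ell}\le Cv/n$ to the expected oscillation. For the first part, consider the map

$$a\mapsto\mathbb E\,\mathrm{osc}\Big(n^{-1}\sum_ia_if_\pi(O_i)\Big),\qquad a\in[0,\ell]^n.$$

It is convex, so its maximum is at a vertex. Adding independent centered summands cannot decrease it, so the maximum is at $(\ell,\dots,\ell)$. Applying (F3) to the functions $(\pi-\pi')\Gamma$ bounds that value by $Cv\ell^2/n$. Hence $\mathbb E\,\mathrm{osc}(Z')\le Cv\ell^2/n$.

Let $h_j$ be the supremum of $h$ on cell $j$. For any process $U$,

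$$\Big|\sup_\Pi(h+U)-\max_j\{h_j+U(\pi_j)\}\Big|\le\mathrm{osc}(U).$$

Apply Theorem 2 to $\xi_{ij}=f_{\pi_j}(O_i)/2$ with drift $nh_j/2$, repeating a coordinate if $p=1$, and multiply by $2/n$. Since $x\log(e+n/x)$ increases in $x$, the resulting error is at most $Cv\ell^2/n$. □

### C.3 Posterior regret

**Lemma 4** (From values to regret). *Let $U$ have continuous paths on $\overline\Pi$, and define $\rho$ by (2) with $U$ in place of $\mathbb G$.*

*(a) The function $\rho$ is nonincreasing. For any $\pi^*\in\overline\Pi$ of zero regret and any $m>0$,*

$$\sqrt m\,\rho(m)\le\int_0^\infty\rho(s^2)\,ds\le\sup U-U(\pi^*). \tag{6}$$

*(b) Let $Z$ be a process on $\Pi$ such that, for every continuous $h$, both expectations below are finite and*

$$\big|\mathbb E\sup(h+Z)-\mathbb E\sup(h+m^{-1/2}U)\big|\le\delta. \tag{7}$$

*If $\widehat\pi$ maximizes $W+Z$ to within a random error $\zeta$, then it satisfies (3) with $m_n=m$ and $\varepsilon=2\delta/\eta+\mathbb E\min\{u,\zeta/\eta\}$.*

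*Proof.* We use a monotonicity principle: adding a continuous nondecreasing function of $\mathrm{Reg}$ to an objective cannot lower the largest regret among its maximizers. Indeed, if an old maximizer has larger regret than a new one, then it is also a new maximizer.

(a) The maximizers in (2) are those of $U-\sqrt m\,\mathrm{Reg}$, so the principle shows that $\rho$ is nonincreasing. This gives the first inequality. The convex function $s\mapsto\max(U-s\,\mathrm{Reg})$ has left derivative $-\rho(s^2)$, which also shows that $\rho$ is measurable. The function starts at $\sup U$ and stays above $U(\pi^*)$. This gives the second inequality.

(b) Let $\phi_\pm=\pm\eta\,\psi(\mathrm{Reg})$. For either sign,

$$\sup(W+Z+\phi_\pm)-\sup(W+Z)\ge\phi_\pm(\widehat\pi)-\min\{\zeta,\eta u\}. \tag{8}$$

The bound with $\zeta$ follows by evaluating the first supremum at $\widehat\pi$. The bound with $\eta u$ holds because the left side is at least $\inf\phi_\pm$.

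Let $\pi_\pm$ be a maximizer of $W+m^{-1/2}U+\phi_\pm$ with the largest regret. Then

$$\sup(W+m^{-1/2}U+\phi_\pm)-\sup(W+m^{-1/2}U)\le\phi_\pm(\pi_\pm). \tag{9}$$

The function $\chi(r)=\eta\{r-\psi(r)\}$ is nondecreasing. Up to an additive constant, adding $\chi(\mathrm{Reg})$ to the objective of $\pi_+$ gives $m^{-1/2}U-(1-\eta)\mathrm{Reg}$. Adding it to $m^{-1/2}U-(1+\eta)\mathrm{Reg}$ gives the objective of $\pi_-$. By the principle,

$$\mathrm{Reg}(\pi_+)\le\rho((1-\eta)^2m),\qquad\mathrm{Reg}(\pi_-)\ge\rho((1+\eta)^2m).$$

Substitute these bounds into (9). By (7), the left sides of (8) and (9) have expectations within $2\delta$ of each other. Dividing by $\eta$ gives both inequalities in (3). □

*Proof of Theorem 1.* Put $D_k=\Gamma_{\theta_k}-\Gamma$. Since $\sum_iB_i=1$, the objective (1) decomposes as $\widehat W=W+Z+T_1+T_2$, where

$$T_1(\pi)=\sum_k\sum_{i\in I_k}B_i\{\pi(X_i)D_k(O_i)-\mathbb E_0[\pi D_k]\},$$

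$$T_2(\pi)=\sum_k\Big(\sum_{i\in I_k}B_i\Big)\{\mathbb E_0[\pi\Gamma_{\theta_k}]-W(\pi)\}.$$

Each $\theta_k$ is independent of its own fold and of the weights. Apply (5) to each fold separately, conditioning on that $\theta_k$ alone. This gives $\mathbb E\sup|T_1|\le Cd_n\sqrt{v/n}$. Independence of the weights also gives $\mathbb E[\sup|T_2|\mid\mathcal D_n]\le b_n$.

The policy $\widehat\pi_n$ maximizes $W+Z$ to within $\zeta=2\sup|T_1|+2\sup|T_2|$. By the conditional Jensen inequality,

$$\mathbb E\min\{u,\zeta/\eta\}\le Cd_n\sqrt{v/n}/\eta+\mathbb E\min\{u,2b_n/\eta\}.$$

Lemmas 3 and 4(b) complete the proof. □

### C.4 Consequences and sharpness

*Proof of Corollary 1.* Take $\eta=1/2$ and $\psi(r)=\min\{(r-u)_+,u\}$, which lies between $u\mathbf 1\{r\ge2u\}$ and $u\mathbf 1\{r>u\}$. Theorem 1 gives

$$\begin{aligned}\mathbb P\{\mathrm{Reg}(\widehat\pi_n)\ge2u\}&\le\mathbb P\{\rho(n/8)>u\}+\varepsilon/u,\\ \mathbb P\{\rho(9n/8)\ge2u\}&\le\mathbb P\{\mathrm{Reg}(\widehat\pi_n)>u\}+\varepsilon/u.\end{aligned} \tag{10}$$

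If $\Delta_n+b_n=O_{\mathbb P}(u_n)$ and $u=C_nu_n$ with $C_n\to\infty$, then $\varepsilon/u\to0$. Part 1 follows because $\rho$ is monotone and $u_n$ changes by a bounded factor when $n$ does.

For part 2, take $\psi(r)=n^{-\gamma}\psi_0(n^\gamma r)$, with $\psi_0\ge0$ bounded, nondecreasing and 1-Lipschitz. Multiply (3) by $n^\gamma$, let $n\to\infty$, and then let $\eta\to0$. Such functions $\psi_0$ determine convergence in law. □

*Proof of Corollary 2.* With $\eta=\epsilon/8$, we have $(1-\eta)^2/(1+\eta)^2\ge1-\epsilon/2\ge1/(1+\epsilon)$. Hence $\rho((1-\eta)^2m')\le\rho((1+\eta)^2m)$. Combine the upper bound in (3) for $\widehat\pi'$ with the lower bound for $\widehat\pi$. Both errors have the stated order, since $x^{-1}\log^2(e+x/v)$ is decreasing. □

The two constructions below specify only the law of $(X,\Gamma)$. Any such law arises from a trial with propensity $1/2$ and $Y(1)=-Y(0)=\Gamma/2$, whose inverse-propensity score equals $\Gamma$.

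*Proof of Corollary 3.* Regret is at most $M$, so the terms with $n\le v$ sum to at most $2M\sqrt v$. For $n>v$, Theorem 1 with $\eta=1/2$ gives $\mathbb E\,\mathrm{Reg}(\widehat\pi_n)\le\mathbb E\rho(n/8)+C\Delta_n$, and $\sum_{n>v}\Delta_n/\sqrt n\le CM\sqrt v$. By monotonicity, (6) and (F2),

$$\sum_n\frac{\mathbb E\rho(n/8)}{\sqrt n}\le2\sqrt8\int_0^\infty\mathbb E\rho(s^2)\,ds\le CM\sqrt v.$$

For the converse, let $X$ be uniform on $\{1,2\}$. Let $\Gamma$ be a random sign when $X=1$ and equal $-1$ when $X=2$. By Cauchy condensation, there is $\tau>0$ such that the numbers $w_k=\tau2^ka_{4^{k-1}}$, $k\ge1$, sum to one. For $k\in\{1,2,\dots,\infty\}$, define

$$\pi_k(1)=\sum_{l\ge k}w_l,\qquad\pi_k(2)=\sum_{l\ge k}2^{-l}w_l.$$

The subgraphs are nested, so $v=1$. Also $\mathrm{Reg}(\pi_k)=\pi_k(2)/2$.

Let $T=\sum_{i:X_i=1}B_i\Gamma(O_i)$. Then $\widehat W(\pi_l)-\widehat W(\pi_{l+1})\ge w_l(T-2^{-l})$. Suppose $4^{k-1}\le n<4^k$ and $T>n^{-1/2}$. These differences are then positive for all $l\ge k$. So every maximizer has index at most $k$, and regret at least $\tau a_{4^{k-1}}/2\ge\tau a_n/2$. Since $\sqrt n\,T\to N(0,1)$ in law, the event $T>n^{-1/2}$ has a positive limiting probability. □

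*Proof of Proposition 1.* Let $L$ be the smallest integer with $L\log L\ge2n/v$. Let $X$ be uniform on $N=vL$ points, split into $v$ blocks of size $L$, and let $\Gamma=-1$. Take the deterministic policies that treat at most one point per block. This class has dimension $v$. Treating nobody has zero regret and maximizes every posterior draw.

We may write $\mathbb G(\pi)=N^{-1/2}\sum_x\pi(x)(g_x-\bar g)$, where the $g_x$ are independent standard normals with average $\bar g$. The Gaussian maximizer at $m=2n$ treats a point in a block whenever $\max_x(g_x-\bar g)>\sqrt{2n/N}$ on that block. This threshold is at most $\sqrt{\log L}$.

The maximum of $L$ standard normals is $(1+o_{\mathbb P}(1))\sqrt{2\log L}$, and $\mathrm{Var}(\bar g)\le1/L$. So each block is used with probability at least $1/2$ once $L$ exceeds a universal constant. Therefore $\mathbb E\rho(2n)\ge1/(2L)\ge cv\log(n/v)/n$. □

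### C.5 The CUBO decision

*Proof of Corollary 4.* CVaR commutes with translations and is $\alpha^{-1}$-Lipschitz in the 1-Wasserstein distance. By the decomposition in the proof of Theorem 1, replacing $\widehat W$ by $W+Z$ changes the reward by at most $Ca(\Delta_n+\mathbb Eb_n)$ in expected sup norm.

Fix the data and $\pi$. Put $Z_0(\pi)=\mathcal P_nf_\pi$, $y_i=f_\pi(O_i)-Z_0(\pi)$, and $\widehat\sigma^2(\pi)=n^{-1}\sum_iy_i^2$. Then

$$Z=Z_0+\sum_iB_iy_i,\qquad\bar\omega\sum_iB_iy_i=\frac1n\sum_i(\omega_i-1)y_i.$$

Multiplying $\sum_iB_iy_i$ by $\bar\omega$ changes it by at most $M/n$ in $L_1$. A sum of independent centered variables $X_i'$ with total variance $s^2>0$ is within Wasserstein distance $\sum_i\mathbb E|X_i'|^3/s^2$ of $N(0,s^2)$ (Goldstein, 2010). Here that distance is at most $CM/n$. Uniformly in $\pi$, the reward of $W+Z$ is therefore within $CaM/n$ of

$$W+Z_0-\lambda c_\alpha\widehat\sigma/\sqrt n.$$

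Next we show $\mathbb E\sup|\widehat\sigma-\sigma|\le CM\sqrt{v\ell/n}$. This is trivial for $n\le v$. Otherwise, use the cells of Lemma 3. At each center, $|\widehat\sigma-\sigma|\le CM\sqrt{(1+z)/n}$ with probability at least $1-e^{-z}$ (Maurer & Pontil, 2009, Theorem 10), and a union bound handles all centers. Within cell $j$, $\sigma$ moves by at most $M\sqrt{v/n}$ and $\widehat\sigma$ by at most $M\{\mathcal P_n(\pi-\pi_j)^2\}^{1/2}$. Applying (F3) to the squared differences gives $\mathbb E\sup\mathcal P_n(\pi-\pi_j)^2\le Cv\ell/n$, as needed.

Thus $\widetilde\pi_n$ maximizes $W+Z_0-\lambda c_\alpha\sigma/\sqrt n$ to within an error of mean at most $Ca(\Delta_n+\mathbb Eb_n)$. Since $\sigma$ is continuous, Lemma 3 with unit weights verifies (7) for the process $Z_0-\lambda c_\alpha\sigma/\sqrt n$, with $U=\mathbb G-\lambda c_\alpha\sigma$ and $m=n$. Lemma 4(b) gives the first claim. The second follows from $\eta=1/2$ and (6). □
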